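# Markov Equivalence in Random Cyclic Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Inside a large feedback loop, real and virtual edges of the cyclic maximal ancestral graph (CMAG) look alike. We ask how much of a typical directed graph is nevertheless fixed by its *d*-separations. For the random directed graph with $n$ nodes and mean in-degree $d\to\infty$, we determine the whole Markov equivalence class up to a sharp threshold at $d\sim\sqrt{\tfrac12 n\log n}$. Unless the graph has exactly one source, every member arises by re-rooting certain trees and reversing cycles. This gives exact formulas for the number of equivalent graphs and CMAGs. For every density we find the limiting probability that cycle reversal is the only ambiguity, and for constant $d$ we find the exponential growth rate of the number of equivalent CMAGs.

## 1 Introduction

Conditional independences identify a causal graph only up to Markov equivalence. The value of constraint-based discovery therefore depends on what else the equivalence class contains.

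For graphs with cycles, Richardson (1997) characterised equivalence under *d*-separation. Claassen and Mooij (2023) recast his theorem in terms of the CMAG and obtained a fast equivalence test. In evaluating it they observed that random graphs tend to collapse into one large strongly connected component, and they tuned their generator to avoid this.

The collapsed graphs raise a question of their own. The CMAG of a strongly connected graph is undirected, so the partial ancestral graph (CPAG) returned by their algorithm has only circle marks. Every two parents of a node are adjacent in it, so virtual edges can far outnumber real ones. *How much of a typical cyclic graph survives behind its virtual edges?*

Earlier work on random graphs concerns the size of the class. For uniformly random DAGs its expectation is bounded (Schmid and Sly, 2022). Jahn et al. (2025) give lower bounds for sparse random DAGs, and use cycle reversals to obtain a bound of $2^{\Omega(n)}$ for uniformly random directed graphs. We know of no earlier description of the whole class of a random cyclic graph at intermediate densities.

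There is also related work on random intersection graphs, which closely resemble our moral graphs. Nikoletseas et al. (2012) and Göbel et al. (2025) recover the planted cliques when the edge density is bounded away from one. Hamm and Kahn (2019) study the largest cliques for set sizes up to $\sqrt{cn\log n}$ with $c<1/4$, and point out that planted cliques can cease to be maximal when $c>1/2$. Our problem requires excluding *every* competing graph, however atypical, and we do so into the critical window at $c=1/2$. In sparse graphs the moral graph does not suffice, and marginal independences are needed as well.

In this article we find that very little is lost. Over a wide range of densities, *d*-separation determines which sets of variables occur together in a structural equation. It leaves open only which variable each equation is solved for.

Section 2 fixes notation, section 3 describes two operations that preserve equivalence, and section 4 shows when they generate the whole class. All proofs are in the supplement.

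## 2 Cyclic Directed Graphs

### 2.1 Notation and terminology

Graphs have node set $V=\{1,\dots,n\}$. Two-cycles are allowed and self-loops are not. A *source* is a node without parents. Every node is its own ancestor, and a set $A$ is *ancestral* if $an(A)=A$. Two graphs are *Markov equivalent* if they have the same *d*-separations, and $MEC(\mathcal G)$ denotes the class of $\mathcal G$.

The *CMAG* of $\mathcal G$ joins two nodes iff no set *d*-separates them. An edge has a tail at an endpoint that is an ancestor of the other endpoint, and an arrowhead otherwise. An unshielded collider $x\to z\leftarrow y$ is underlined iff $z$ does not descend from a common child of $x$ and $y$ in $\mathcal G$.

**Definition 1.** The **family** of node $j$ is $F_j=\{j\}\cup pa(j)$. For an ancestral set $A$, the **moral graph** $\mathcal H_A$ joins two nodes of $A$ iff both lie in some $F_j$ with $j\in A$. We write $\mathcal H=\mathcal H_V$.

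We use the moralisation criterion (Lauritzen et al., 1990; for cyclic graphs, Spirtes, 1995): for disjoint sets $X,Y,Z$, the set $Z$ *d*-separates $X$ from $Y$ iff it separates them in $\mathcal H_{an(X\cup Y\cup Z)}$. It has two immediate consequences.

- **(M1)** If $A$ is ancestral in two equivalent graphs, they have the same $\mathcal H_A$. In particular they have the same $\mathcal H$.
- **(M2)** Equivalent graphs agree on which pairs of nodes have a common ancestor.

Unless stated otherwise, 'adjacent' and 'clique' refer to $\mathcal H$. Cliques need not be maximal.

### 2.2 Random cyclic graphs

In the random graph $\mathcal G$, each of the $n(n-1)$ arcs is present independently with probability $p=p(n)$. We put $d=np$, and write 'whp' for 'with probability tending to one'. Three quantities govern the results:

$$
\alpha=nd\,e^{-2d},\qquad \beta=ne^{-d},\qquad
\gamma=\begin{cases}n^2\exp\!\big(-d\,e^{-d^2/n}\big)&\text{if } d\ge\sqrt n,\\ 0&\text{otherwise.}\end{cases}
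$$

## 3 A family perspective on Markov equivalence

### 3.1 Cycle reversals

**Definition 2.** A **cycle reversal** of $\mathcal G$ is obtained by choosing node-disjoint directed cycles, possibly none, and for each arc $u\to v$ on them making $F_v$ the new family of $u$. The graph $\mathcal G$ is **rigid** if every member of $MEC(\mathcal G)$ is a cycle reversal of it.

Let $\operatorname{per}(\mathcal G)$ be the permanent of the adjacency matrix plus the identity. It counts the collections of node-disjoint directed cycles.

**Lemma 1.** *The cycle reversals of $\mathcal G$ are exactly the graphs with the same multiset of families. They are Markov equivalent to $\mathcal G$ and have the same ancestral relations and CMAG. If the families are distinct, there are $\operatorname{per}(\mathcal G)$ of them.*

This is essentially known. Cycle reversal goes back to Richardson (1996); see also Ghassami et al. (2020) and Jahn et al. (2025).

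### 3.2 Root trees

**Definition 3.** The **root tree** $T(s)$ of a source $s$ consists of the nodes reachable from $s$ along directed paths on which every node after $s$ has exactly one parent. A **re-rooting** of $\mathcal G$ chooses one node or edge in each root tree, turns a chosen edge into a two-cycle, and directs all other tree edges away from the choice.

Root trees are disjoint and ancestral. A re-rooting replaces each family $\{s\}$ by the chosen node or edge, and keeps the rest of the multiset of families. The number of re-rootings is

$$\tau(\mathcal G)=\prod_{s\text{ source}}\big(2|T(s)|-1\big).$$

**Lemma 2.** *All re-rootings are Markov equivalent to $\mathcal G$, and their CMAGs are distinct.*

Choosing a node amounts to a sequence of covered edge reversals (Chickering, 1995). For a partial converse, call a source $s$ **simple** if every descendant of $s$ outside $T(s)$ also descends from another source.

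**Lemma 3.** *Let $s$ be a simple source of $\mathcal G$, and let $\mathcal G'\in MEC(\mathcal G)$. The families in $\mathcal G'$ of the nodes of $T(s)$ are the edges of $T(s)$, together with one further node or edge of $T(s)$.*

We call this further family the *spare* of $T(s)$.

## 4 Markov equivalence for random cyclic graphs

### 4.1 Covering the moral graph

By (M1), the families of any equivalent graph are cliques that cover the edges of $\mathcal H$.

**Definition 4.** Let $\mathcal G$ have $m$ families with at least two nodes. It is **uniquely covered** if every list of $m$ cliques covering the edges of $\mathcal H$ consists of exactly these families. An **extension** is a pair $(x,j)$ such that $x\notin F_j$ and $x$ is adjacent to all of $F_j$.

**Lemma 4.**

*(a) If $d\to\infty$ and $d\le\sqrt n$, then whp $\mathcal G$ is uniquely covered.*

*(b) If $\sqrt n\le d\le\sqrt{3n\log n}$, the probability that there is no extension is $e^{-\gamma}+o(1)$.*

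*(c) If $d\ge\sqrt n$ and $\gamma=O(1)$, then whp $\mathcal G$ is uniquely covered or has an extension.*

Part (c) is the hardest. Near the threshold only a fraction $n^{-1/2+o(1)}$ of the pairs are non-adjacent, so a competing cover has a huge supply of cliques. We show that such a cover would give an improbably short description of the true families.

### 4.2 The equivalence class

We can now describe the class.

**Theorem 1.** *Suppose $d\to\infty$ and $\gamma\to0$. Then whp either $\mathcal G$ has exactly one source, or all of the following hold:*

*(i) $MEC(\mathcal G)$ consists exactly of the cycle reversals of the re-rootings of $\mathcal G$;*

*(ii) its members have exactly $\tau(\mathcal G)$ different CMAGs;*

*(iii) $|MEC(\mathcal G)|=\tau(\mathcal G)\operatorname{per}(\mathcal G)=\big((1+o(1))\,d/e\big)^n$.*

The exception has vanishing probability when $|d-\log n|\to\infty$, but it cannot be dropped. Two sources reveal each other by being independent, whereas a lone source can be drawn into the large cycle without changing any *d*-separation.

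### 4.3 The probability of rigidity

**Theorem 2.** *For every sequence $p=p(n)\in[0,1]$,*

$$\mathbb P(\mathcal G\text{ is rigid})=e^{-\alpha}\,\big(1-\beta e^{-\beta}\big)\,e^{-\gamma}+o(1).$$

The factors correspond to three obstructions: a root tree with more than one node, a lone source, and an extension. Apart from nearly empty graphs, there are three critical windows.

| Window, $c$ fixed | Limiting probability of rigidity |
|---|---|
| $d=\frac12(\log n+\log\log n)+c$ | $\exp(-\frac12e^{-2c})$ |
| $d=\log n+c$ | $1-e^{-c}\exp(-e^{-c})$ |
| $d\ge\sqrt n$ and $d\,e^{-d^2/n}=2\log n+c$ | $\exp(-e^{-c})$ |

As $d$ grows, the probability rises from $0$ to $1$, dips to $1-1/e$, and returns to $1$. It falls to $0$ at $d\sim\sqrt{\frac12n\log n}$.

If $d-\log n\to\infty$, then $\mathcal G$ is whp strongly connected (Palásti, 1966). Between the last two windows, therefore, the CPAG of Claassen and Mooij whp contains *only* circle marks, while the maximally informative CPAG contains *none*.

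### 4.4 Constant mean degree

For constant $d$, short cycles cause further ambiguities, but these affect few families.

**Theorem 3.** *Fix $d>0$ and put $\mu=de^{-d}$. Whp every member of $MEC(\mathcal G)$ shares all but $o(n)$ of its families with some re-rooting of $\mathcal G$. The number $M$ of different CMAGs in the class satisfies, in probability,*

$$\frac{\log M}{n}\;\longrightarrow\;e^{-d}\sum_{k\ge1}\frac{e^{-\mu k}(\mu k)^{k-1}}{k!}\,\log(2k-1).$$

At $d=3$ the limit is about $0.0084$.

## 5 Discussion

The class of a typical cyclic graph can be enormous while its members agree on nearly everything. In a rigid graph all families and all ancestral relations are invariant. For linear models with non-Gaussian noise, independent component analysis also identifies the equations up to their assignment to variables (Lacerda et al., 2008). For rigid graphs, an independence oracle thus gives the same information about the graph as that method does.

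Our results concern identifiability from an oracle, and make no claim about running time or sample size. We have not counted the class when there is exactly one source or beyond the last window. For constant $d$ we have found the growth rate for CMAGs but not for directed graphs.

---

# Supplement: Proof details

Throughout, $\ell=\log n$. Passing to subsequences, we may assume that $d,\alpha,\beta,\gamma$ converge in $[0,\infty]$ and that $d$ stays in one of the ranges considered. We use the inequality of Harris (1960): for independent coins, increasing events are positively correlated, and an increasing and a decreasing event are negatively correlated.

## S1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** A graph with the same families gives $F_j$ to node $\sigma(j)$, for a permutation $\sigma$ with $\sigma(j)\in F_j$. Conversely, each such $\sigma$ defines a graph. Its nontrivial orbits are disjoint directed cycles of $\mathcal G$, traversed backwards. The permanent counts these permutations, and they give distinct graphs when the families are distinct.

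Since $F_j\subseteq A$ implies $j\in A$, a set $A$ is ancestral iff it contains $|A|$ families, counted with multiplicity. Then $\mathcal H_A$ is the union of the cliques on these families. So the multiset of families determines all ancestral relations and *d*-separations. It also determines the underlines: if no arc joins $x$ and $y$, then $z$ descends from a common child of theirs iff some family within $an(z)$ contains both. ∎

**Proof of Lemma 2.** Let $W=X\cup Y\cup Z$. Outside the root trees, a re-rooting changes neither $an(W)$ nor any family. Call a node of a root tree $T$ a *terminal* if it lies in $W$ or has a child in $an(W)\setminus T$.

In either graph, $an(W)\cap T$ is empty if $T$ has no terminals. Otherwise it is a subtree containing all of them, and its families contribute exactly its edges to the moral graph. The two moral graphs of $an(W)$ therefore differ only in pendant branches without terminals, which do not affect separation.

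Different choices put different marks on the tree edges, so the CMAGs differ. ∎

**Proof of Lemma 3.** Let $v\in T(s)$ have a parent $u$ in $\mathcal G'$. By (M2), $u$ and $v$ have a common ancestor in $\mathcal G$, so $u$ descends from $s$ in $\mathcal G$. Suppose $u\notin T(s)$. Then $u$ descends from another source $s'$, so $u$ and $s'$ have a common ancestor in $\mathcal G'$. This node is also an ancestor of $v$ in $\mathcal G'$. By (M2) again, $s'$ is an ancestor of $v$ in $\mathcal G$, which is false.

Hence $T(s)$ is ancestral in $\mathcal G'$, and by (M1) its moral graph is the tree. Its $|T(s)|$ families are therefore nodes or edges of the tree, and they include all $|T(s)|-1$ edges. ∎

## S2 Cliques of the moral graph

### S2.1 Small degree

A pair of nodes is *private* to $F_j$ if $j$ is the only index whose family contains it. Let $\Gamma$ be the bipartite graph joining each node to the families that contain it. A cycle of $\Gamma$ is *short* if it has length at most six.

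**Lemma 5.** *If $d\le\ell^{10}$, the expected number of short cycles is $O(1+d^6)$, and whp:*

*(i) each family contains at most one pair that is not private;*

*(ii) each clique lies in a family or consists of the three nodes of a short cycle;*

*(iii) if $d\to\infty$, each family on a short cycle has more than ten nodes.*

**Proof.** Consider a pattern in $\Gamma$ with $a\le10$ vertices and $e$ edges, of which $f$ have the forced form $(j,F_j)$. The forced edges form a matching, so the expected number of copies is at most $n^{a-f}p^{e-f}=d^{e-f}n^{a-e}$. This bounds the number of short cycles. It also shows that whp no subgraph on at most ten vertices has more edges than vertices, which we now assume.

Two non-private pairs in one family would give two different 4-cycles through it. Their union is excluded, proving (i).

Suppose a clique of four nodes lies in no family. Choose families covering its six pairs, meeting it in $k_i\in\{2,3\}$ nodes. Two triples cover at most five pairs, so $\sum(k_i-1)\ge5$. This again gives an excluded subgraph. Also, two families share at most two nodes, as $K_{2,3}$ is excluded. Hence every clique with at least four nodes lies in a family. A triangle lying in no family has its pairs covered by three different families, giving a 6-cycle. This proves (ii).

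Given a short cycle, a family on it has at most ten nodes with probability $O(d^{10}e^{-d})$ when $d\to\infty$. A union bound gives (iii). ∎

### S2.2 A hitting inequality

**Lemma 6.** *Let $S$ contain each element of a finite set independently with probability $p\le1/2$. Let $R_1,\dots,R_m$ be subsets whose pairwise intersections have size at most $w\le1/p$, and let each element lie in at most $\Delta$ of them. If $0\le r<1$ and $r\le(1-p)^{|R_y|}$ for all $y$, then*

$$\mathbb P(S\text{ meets every }R_y)\le\exp\!\big(-rm+4pw(rm)^2(1-r)^{-\Delta}\big).$$

**Proof.** Independently *excuse* each index $y$ with probability $1-r/(1-p)^{|R_y|}$. Call $y$ *open* if it is not excused and $R_y$ is not met. This has probability $r$.

Number the elements. In experiment $i$, each of the first $i$ elements uses a separate independent coin for each set containing it. Let $Z_i$ be the probability that no index is open. Then $Z_0$ bounds the required probability, and the last $Z_i$ equals $(1-r)^m$.

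Let $Y_i=\{y:i\in R_y\}$. Let $U$ be the set of indices that are open when element $i$ is ignored, which has the same law in experiments $i-1$ and $i$. Given $U$, the two success probabilities differ only if $U\subseteq Y_i$ and $|U|\ge2$, and then by at most $p$. The event $\{y,z\in U\}$ is decreasing and $\{U\subseteq Y_i\}$ is increasing, so

$$Z_{i-1}-Z_i\le p\sum_{\{y,z\}\subseteq Y_i}\mathbb P(y,z\in U)\,\mathbb P(U\subseteq Y_i).$$

Here $\mathbb P(y,z\in U)\le r^2(1-p)^{-w-1}\le8r^2$. Harris's inequality also gives $Z_i\ge\mathbb P(U\subseteq Y_i)(1-r)^\Delta$. Therefore

$$Z_{i-1}\le Z_i\Big(1+8pr^2\tbinom{|Y_i|}2(1-r)^{-\Delta}\Big).$$

Multiply over $i$ and use $\sum_i\binom{|Y_i|}2=\sum_{y<z}|R_y\cap R_z|\le wm^2/2$. ∎

### S2.3 Large degree

Now let $\ell^{10}\le d\le\sqrt{3n\ell}$. Put $q=e^{-d^2/n}$ and $L=\log(1/p)$, so that $\ell/3\le L\le\ell$. The *row* of $x$ is $S_x=\{j:x\in F_j\}$, which consists of $x$ and its children. Rows are independent, and two nodes are adjacent iff their rows meet.

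Call $\mathcal G$ *regular* if all families and rows have size within $\ell\sqrt d$ of $d$, and any two families, or any two rows, share at most $\ell^2$ elements. By Chernoff bounds this fails with probability $n^{-\omega(1)}$. In a regular graph,

$$(1-p)^{|S_y|+O(1)}=\big(1+o(n^{-1/5})\big)\,q.\tag{1}$$

We bound probabilities of events intersected with regularity. So when some rows have been exposed, we may assume they can be completed to a regular graph.

Suppose $r\le(1-n^{-1/5})q$ and $rd=O(\ell)$. Let $x$ be an unexposed node, $Y$ a set of $O(d)$ exposed nodes, and $B$ a set of $O(1)$ indices. If $|Y\cap F_i|\le0.8L/r$ for all $i\notin B$, then

$$\mathbb P\big(S_x\setminus(B\cup\{x\})\text{ meets }S_y\text{ for all }y\in Y\big)\le(1+o(1))\,e^{-r|Y|}.\tag{2}$$

This is Lemma 6 with $w=\ell^2$ and $(1-r)^{-\Delta}\le p^{-0.9}$. The error in the exponent is $O(p^{0.1}\ell^4)$.

Next, condition also on $S_x\cap B$, and let $Y$ be any set of exposed nodes from the families $F_j$ with $j\in B\setminus S_x$. Then

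$$\mathbb P(x\text{ is adjacent to all of }Y)\le(1+o(1))\,e^{-r|Y|}.\tag{3}$$

Indeed, every other family contains $O(\ell^2)$ nodes of $Y$. Discard those lying in $F_x$ or in some $F_i$ with $i\in B\cap S_x$, apply (2) to the rest, and note that $r\ell^2=o(1)$.

**Lemma 7.** *Fix $\eta\in(0,1/3)$ and suppose $r=L/(\eta d)\le0.99q$. Then whp every clique with at least $3\eta d$ nodes has all but at most $d/\sqrt\ell$ of its nodes in one family.*

The proof separates concentrated from scattered cliques, as do Nikoletseas et al. (2012) and Hamm and Kahn (2019).

**Proof.** Put $h=\eta d$, so that $e^{-rh}=p$.

*Concentrated cliques.* Fix $j$ and a set $X$ of $t=\lceil d/\sqrt\ell\rceil$ nodes, and expose the rows outside $X$. Take $Y\subseteq F_j\setminus X$ with $|Y|\ge1.1h$. By (3), the probability that $X$ avoids $F_j$ and is completely joined to $Y$ is at most $(2p^{1.1})^t$. The union bound over $j,X,Y$ is

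$$n\,4^d(en/t)^t(2p^{1.1})^t\le n\,4^d\big(2e\sqrt\ell\,p^{0.1}\big)^t\to0.$$

This handles all cliques with at least $1.1h$ nodes in some family.

*Scattered cliques.* Suppose a clique of size at least $3h$ meets every family in fewer than $1.1h$ nodes. A random subset of size $k=\lceil2.1h\rceil$ meets each family in at most $0.77h+O(1)$ nodes on average. By Hoeffding's inequality, some such subset $K$ meets every family in at most $0.8h$ nodes.

Fix a $k$-set $K$ and expose its rows in order. For $x\in K$, let $Y_x$ be the set of earlier nodes outside $F_x$, which is determined by the earlier rows. Regularity gives

$$\sum_{x\in K}|F_x\cap K|\,(|F_x\cap K|-1)\le\ell^2k^2.$$

By Cauchy–Schwarz, $\sum_x(|F_x\cap K|-1)\le\ell k^{3/2}$, so $\sum_x|Y_x|\ge(1-o(1))k^2/2$.

Let $E_x$ be the event that the earlier rows satisfy the hypotheses of (2) with $Y=Y_x$ and $B=\emptyset$, and that $x$ is adjacent to all of $Y_x$. By (2) and successive conditioning, $\prod_x\big(\frac12e^{r|Y_x|}\mathbf 1_{E_x}\big)$ has expectation at most one. So $K$ is a clique of the above kind with probability at most

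$$2^ke^{-(1-o(1))rk^2/2}=2^kp^{(1.05-o(1))k}.$$

There are $\binom nk\le(O(1)/p)^k$ choices of $K$, so whp there is none. ∎

Finally, call $y\ne x$ a *partner* of $(x,j)$ if $y\in F_j$ and no other family contains both $x$ and $y$. If $x\in F_j$, its partners form private pairs with it. If $x\notin F_j$, they are non-adjacent to it. Given $S_x$, each $y\notin S_x\cup\{j\}$ is independently a partner with probability at least $p(1-p)^{|S_x|}$. Hence, given a row $S_x$ of regular size,

$$\text{the number of partners dominates a binomial variable of mean }(1-o(1))\,dq.\tag{4}$$

## S3 Proof of Lemma 4

### S3.1 Part (a)

Spread weight one evenly over the private pairs of each family with at least two nodes. The weight of a clique is the total weight of its pairs. We show that whp:

- every member of such a family lies in one of its private pairs;
- every clique lying in no family has weight below one.

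These facts imply that each clique has weight at most one, with equality only for the $m$ families of size at least two. The total weight is $m$, so a cover by $m$ cliques must use each of these families once.

*Case $d\le\ell^{10}$.* A family containing a non-private pair lies on a short cycle, so the first fact follows from Lemma 5(i) and (iii). A clique lying in no family is a triangle. Each private pair in it belongs to a family on a short cycle, which has at least $54$ private pairs. Its weight is thus at most $3/54$.

*Case $\ell^{10}\le d\le\sqrt n$.* Here $q\ge1/e$. By (4) and Chernoff bounds, whp every $(x,j)$ has at least $d/3$ partners. This gives the first fact, and shows that each family has between $d^2/7$ and $d^2$ private pairs. In particular, a clique with fewer than $0.3d$ nodes has weight at most $0.315$.

Let $K$ be a larger clique lying in no family. Lemma 7 with $\eta=0.1$ gives $j$ with $1\le|K\setminus F_j|\le d/\sqrt\ell$. A node of $K\setminus F_j$ has at least $d/3$ non-neighbours in $F_j$, none of which is in $K$. So $K$ misses at least $(d/3)^2/2$ private pairs of $F_j$, and $K\cap F_j$ has weight at most $17/18$. The other $O(d^2/\sqrt\ell)$ pairs of $K$ have total weight $o(1)$. ∎

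### S3.2 Part (b)

Let $N$ be the number of extensions. If $dq\ge3\ell$, then $\gamma\to0$, and (3) with $r=2.5\ell/d$ gives $\mathbb EN\to0$.

Otherwise $\gamma\ge1/n$, and we take $r=(1-n^{-1/5})q$. Fix $t$ distinct pairs $(x_i,j_i)$. Let $B$ be the set of the $j_i$, and expose the rows of all nodes other than the $x_i$. Apply (3) to each distinct node $x$ among the $x_i$, with $Y$ the exposed part of $\bigcup_{i:x_i=x}F_{j_i}$. These sets have total size $td+O(\ell\sqrt d)$. So all $t$ pairs are extensions with probability at most $(1+o(1))e^{-tdq}$.

If the $2t$ indices are distinct, there is a matching lower bound. With probability $1-o(1)$ all the rows $S_{x_i}$ avoid $B$. Given this, Harris's inequality and (1) show that each $x_i$ is independently adjacent to all of $F_{j_i}$ with probability at least

$$\prod_{y\in F_{j_i}}\big(1-(1-p)^{|S_y|-t-1}\big)=e^{-dq+o(1)}.$$

Thus the $t$-th factorial moment of $N$ is $(1+o(1))\gamma^t$. If $\gamma$ has a finite limit, $N$ is asymptotically Poisson. If $\gamma\to\infty$, Chebyshev's inequality gives $N>0$ whp. ∎

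### S3.3 Part (c)

Now $dq\ge2\ell-O(1)$. Hence $\sqrt n\le d\le\sqrt{n\ell}$ and $L\le\ell/2$.

Call a clique $K$ *large* if $|K|\ge0.8d$. A large clique *belongs* to $F_j$ if $|K\setminus F_j|\le d/\sqrt\ell$. By regularity it belongs to at most one family. A *near-extension* is a pair $(x,j)$ such that $x\notin F_j$ and $x$ has at most two non-neighbours in $F_j$. Put

$$\Lambda=\frac{n^n\operatorname{per}(\mathcal G)}{n!\,\prod_j|F_j|}.$$

**Step 1: whp $\mathcal G$ is regular and has the following properties.**

- (G1) Every large clique belongs to a family.
- (G2) If $K$ belongs to $F_j$ and $|K|\ge|F_j|$, then $|F_j\setminus K|\le2$.
- (G3) Any two distinct near-extensions $(x,j)$ and $(x',k)$ have $j\ne k$ and $x'\notin F_j$.
- (G4) Every member of every family lies in one of its private pairs.
- (G5) $\Lambda\le\ell$.

Property (G1) is Lemma 7 with $\eta=0.26$. For (G2) and (G3) we use (3) with $r=1.95\ell/d$.

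If (G2) fails, then for some $3\le t\le d/\sqrt\ell$ there are $t$ nodes outside a family that are all adjacent to that family with some $t$ members removed. Each node does this with probability at most $n^{-1.9}$. The union bound is

$$\sum_{t\ge3}n\cdot n^t(2d)^tn^{-1.9t}\le\sum_{t\ge3}n^{1-0.39t}\to0.$$

A failure of (G3) has $x\ne x'$. Expose all other rows, and condition on $S_x\cap B$ and $S_{x'}\cap B$ for $B=\{j,k\}$. Cut the exposed part of the relevant family into 100 nearly equal parts. A near-extension requires adjacency to all nodes in some 98 parts. Since $0.98\cdot1.95>1.9$, each of the two near-extensions independently has probability at most $n^{-1.9}$. There are at most $n^3$ choices with $j=k$. The event $x'\in F_j$ has probability $p$ unless $x'=j$. The union bound is therefore $O(n^3+n^4p)\,n^{-3.8}\to0$.

By (4), the expected number of failures of (G4) is $O(nd)\,e^{-(1-o(1))dq}\le n^{-1/2+o(1)}$.

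Property (G5) is related to the concentration of the number of perfect matchings at this density (Janson, 1994), but a direct bound suffices. For a uniform permutation $\sigma$ with $\operatorname{fix}\sigma$ fixed points, and $z\ge1$,

$$\mathbb E\,z^{\operatorname{fix}\sigma}=\sum_{k\le n}\frac{(z-1)^k}{k!}\le e^{z-1}.\tag{5}$$

Let $a=\mathbb E[1/|F_j|]=(1-(1-p)^n)/d$, so that $1/n\le a\le1/d$. For $v\ne j$, symmetry gives $\mathbb E[\mathbf 1_{v\in F_j}/|F_j|]=a'$, where $a'=(1-a)/(n-1)\le a$. The families are independent, so expanding the permanent gives

$$\mathbb E\Lambda=(na')^n\,\mathbb E(a/a')^{\operatorname{fix}\sigma}\le4e^{-an}\cdot e^{an+2a^2n}\le4e^2.$$

Markov's inequality proves (G5).

Call a set of families *good* if it comes from a regular graph that satisfies (G1)–(G5) and has no extension. These properties do not depend on which node owns which family.

**Step 2: for a good set, a clique belonging to $F_j$ has at most $|F_j|$ nodes. If $K_1,\dots,K_n$ cover $\mathcal H$, and each $K_j$ belongs to $F_j$ and has the same size, then $K_j=F_j$ for all $j$.**

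Let $K\ne F_j$ belong to $F_j$, with $|K|\ge|F_j|$. By (G2), each node of $K\setminus F_j$ gives a near-extension. By (G3) there is just one such node $x$. As there is no extension, $K$ arises from $F_j$ by exchanging one node $v$ for $x$. This proves the first claim.

Suppose $K_j$ has this form. By (G4), some pair $\{v,w\}$ is private to $F_j$. It is covered by some $K_k$ with $k\ne j$, and it is not contained in $F_k$. So some $x'\in\{v,w\}$ lies in $K_k\setminus F_k$. Then $(x',k)$ is a near-extension with $x'\in F_j$, contradicting (G3).

**Step 3: two good sets with the same moral graph are equal.**

By (G1), each family of the second set belongs to a family of the first. By regularity no two belong to the same one, so this is a bijection. By Step 2, each family of the second set is at most as large as its image. The same argument applies with the sets exchanged, so the total sizes agree. Hence corresponding sizes agree, and Step 2 shows that the sets are equal.

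**Step 4: good sets with a second cover have total probability $o(1)$.**

Define a probability distribution on the nonempty subsets of $V$ by

$$\pi(F)=\frac{|F|}{n}\,p^{|F|-1}(1-p)^{n-|F|}.$$

By Lemma 1 and (G5), a good set $\mathcal F$ is the set of families of $\mathcal G$ with probability

$$\Lambda\,n!\prod_{F\in\mathcal F}\pi(F)\le\ell\,n!\prod_{F\in\mathcal F}\pi(F).\tag{6}$$

Suppose its moral graph has a different cover by $n$ cliques, and fix one. For each family to which some clique of this cover belongs, select one such clique as its *representative*. Let $\mathcal R$ be the set of representatives, and call the remaining $k=n-|\mathcal R|$ cliques *extras*. Exactly $k$ families have no representative. The set $\mathcal R$ and the list of extras determine $\mathcal H$, and so by Step 3 they determine $\mathcal F$.

An extra that is not large has fewer than $0.8d$ nodes. A large extra belongs to the same family as some representative, so it has at most $(0.2+o(1))d$ nodes outside that representative. Given $\mathcal R$, the number of possibilities for each extra is therefore at most

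$$(n4^d+1)\sum_{i\le0.8d}\binom ni\le p^{-(0.8+o(1))d}.$$

A family without a representative has $\pi(F)\le p^{(1-o(1))d}$. If $K$ represents $F$, then $|K|\le|F|$ by Step 2. So $\pi(F)\le\pi(K)$, and $\pi(F)\le3p\,\pi(K)$ if $|K|<|F|$. When $k=0$, Step 2 shows that at least one representative is strictly smaller than its family.

As $\pi$ is a probability distribution,

$$n!\sum_{|\mathcal R|=n-k}\ \prod_{K\in\mathcal R}\pi(K)\le\frac{n!}{(n-k)!}\le n^k.$$

Summing (6) over all good sets with a second cover thus gives at most

$$\ell\Big(3p+\sum_{k\ge1}\big(np^{0.1d}\big)^k\Big)\to0.$$

Together with Step 1, this proves (c). ∎

## S4 Proofs of the theorems

### S4.1 Proof of Theorem 1

Let $d\to\infty$. We need two facts about sources.

First, count weakly connected ancestral sets with $k\le n/2$ nodes and at least $k$ arcs. Choosing a spanning tree, its orientation and one further arc bounds their expected number by

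$$\binom nk k^k2^kp^k(1-p)^{k(n-k)}\le\big(2ed\,e^{-d/2}\big)^k.$$

The sum over $k$ tends to zero. If $v$ lies in no root tree and has at most one source among its ancestors, then $an(v)$ spans at least $|an(v)|$ arcs. So whp:

**(A)** Every node outside the root trees with at most one source among its ancestors has more than $n/2$ ancestors.

Second, call a source *strong* if one of its children has more than $n/2$ descendants. Given that $s$ is a source, it has a child with probability $1-o(1)$. The graph $\mathcal G-s$ is independent of the arcs at $s$. Counting spanning out-trees, a fixed node of $\mathcal G-s$ has at most $n/2$ descendants with probability at most $\sum_{k\ge1}(ed\,e^{-d/3})^k=o(1)$.

The expected number of sources that are not strong is therefore a vanishing fraction of the expected number of sources. The number of sources is binomial. If its mean is bounded, whp all sources are strong. If its mean tends to infinity, whp almost all are. So whp:

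**(B)** Either all sources are strong, or at least two are.

Assume (A) and (B), and that the number of sources is not one. If a source $s$ is not simple, it has a descendant $v$ outside $T(s)$ with no other source in $an(v)$. By (A), $|an(v)|>n/2$. By (B) there is a strong source $s'\ne s$, and one of its descendants must lie in $an(v)$. This is a contradiction, so all sources are simple.

By Lemma 4, whp $\mathcal G$ is uniquely covered. Let $\mathcal G'\in MEC(\mathcal G)$, and remove from its families the spares given by Lemma 3. Each spare is a single node or a duplicate, so the remaining families still cover $\mathcal H$. Their number equals the number of non-sources of $\mathcal G$. They are therefore exactly the families of $\mathcal G$ with at least two nodes. So $\mathcal G'$ has the families of a re-rooting, and Lemmas 1 and 2 give (i) and (ii).

The families of $\mathcal G$ are whp distinct, since the expected number of equal pairs is at most $n^2p^2(1-2p(1-p))^{n-2}\to0$. A re-rooting has the same directed cycles as $\mathcal G$, apart from two-cycles in root trees, whose reversal changes nothing. Hence $|MEC(\mathcal G)|=\tau(\mathcal G)\operatorname{per}(\mathcal G)$.

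It remains to estimate the two factors. Since $2k-1\le3^{k-1}$ and whp only $o(n)$ nodes have exactly one parent, $\tau(\mathcal G)=e^{o(n)}$. By (5),

$$\mathbb E\operatorname{per}(\mathcal G)=\sum_\sigma p^{\,n-\operatorname{fix}\sigma}\le n!\,p^ne^{n/d}.$$

For the lower bound, randomly permute the columns of the adjacency matrix plus the identity. The result has density $\operatorname{per}/(n!\,p^n)$ with respect to a matrix of independent Bernoulli($p$) entries. Hence $\mathbb P(\operatorname{per}(\mathcal G)\le n!\,p^n/n)\le1/n$. Markov's inequality and Stirling's formula now give (iii). ∎

### S4.2 Proof of Theorem 2

*Case $d\ge\sqrt n$.* Here $\alpha,\beta\to0$ and whp $\mathcal G$ is strongly connected. Its only nonempty ancestral set is then $V$, so its *d*-separations are the separations of $\mathcal H$.

If $(x,j)$ is an extension, adding the arc $x\to j$ preserves both $\mathcal H$ and strong connectivity but changes the families. So $\mathcal G$ is not rigid. If instead $\mathcal G$ is uniquely covered, it is rigid by (M1) and Lemma 1. For $d\le\sqrt{3n\ell}$, Lemma 4(b) and (c) therefore give probability $e^{-\gamma}+o(1)$.

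For larger $d$ we have $\gamma\to\infty$, and whp $\mathcal H$ is complete because $n^2(1-p^2)^{n-2}\to0$. Then $\mathcal G$ is equivalent to a complete DAG and is not rigid.

*Case $d<\sqrt n$.* Call an arc *loose* if its tail is a source and its head has no other parent. There is a loose arc iff $\tau(\mathcal G)>1$, and then $\mathcal G$ is not rigid by Lemmas 1 and 2. We claim that

$$\mathbb P(\text{no loose arc})=e^{-\alpha}+o(1).\tag{7}$$

The expected number of loose arcs is $O(\alpha)$, so we may assume $\alpha\not\to0$, and hence $d\le\ell$. Loose arcs form disjoint out-stars. A given union of $u$ such stars with $t$ arcs is present and loose with probability $p^t(1-p)^{(t+u)(n-1)-t}$. So the $t$-th factorial moment of the number of loose arcs is

$$(1+o(1))\,\alpha^t+O\Big(\sum_{1\le u<t}\alpha^u(de^{-d})^{t-u}\Big).$$

If $\alpha\to\infty$, Chebyshev's inequality gives (7) and the theorem. If $\alpha$ is bounded, then $d=O(1/n)$ or $d\to\infty$. In both cases $de^{-d}\to0$, and Poisson convergence gives (7).

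If $d=O(1/n)$, then whp no two arcs share a node, so all arcs are loose. The empty graph is rigid and $\beta e^{-\beta}\to0$, so (7) proves the theorem.

Now let $d\to\infty$. By Theorem 1, whp $\mathcal G$ is rigid whenever it has no loose arc and its number of sources is not one. Exactly one source occurs with probability $\beta e^{-\beta}+o(1)$. If $\beta\to0$ or $\beta\to\infty$, we are done by (7).

Otherwise $d=\ell+O(1)$ and $\alpha\to0$, so whp there is no loose arc. It remains to show that a lone source $s$ then prevents rigidity. By (B), $s$ has a child $c$ with more than $n/2$ descendants. By (A), $c$ is an ancestor of every node other than $s$. Add the arc $c\to s$. For $|W|\ge2$ this does not change $an(W)$, which already contains $c$ and $s$. It does not change $\mathcal H_{an(W)}$ either, because $\{s,c\}\subseteq F_c$. The new graph is thus equivalent to $\mathcal G$ and has different families. ∎

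### S4.3 Proof of Theorem 3

Call a family *clean* if it has at least two nodes and lies on no short cycle of $\Gamma$. A clique containing two nodes of a clean family lies within it, since an outside node adjacent to both would close a short cycle. Two clean families share at most one node.

Let $s_0$ be the number of simple sources, and write the number of clean families as $n-s_0-b$. Thus $b$ counts the non-simple sources and the families on short cycles.

Let $\mathcal G'\in MEC(\mathcal G)$, and remove the $s_0$ spares given by Lemma 3. The remaining $n-s_0$ families cover $\mathcal H$. Each clean family of $\mathcal G$ either occurs among them, or contains at least two of them that have two or more nodes. By counting, at most $b$ clean families fail to occur. So $\mathcal G'$ shares all but at most $2b$ families with the re-rooting that uses its spares and leaves the other trees unchanged.

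We next show that $b/n\to0$ in probability. Lemma 5 handles the short cycles. For the sources we use the standard branching process approximation. Bounded neighbourhoods of any fixed number of nodes converge to independent trees, in which each node has Poisson($d$) further parents and Poisson($d$) further children.

If the root $s$ of this limit is a source, then $T(s)$ is a Galton–Watson tree with Poisson($\mu$) offspring. It is almost surely finite because $\mu<1$. Each of the finitely many children of $T(s)$ outside $T(s)$ has a further parent. The ancestors of that parent form a Poisson($d$) Galton–Watson tree, which almost surely has a leaf, that is, another source. So almost surely a finite neighbourhood witnesses that $s$ is simple. The expected number of non-simple sources is therefore $o(n)$, which proves the first claim.

By Lemma 5(ii) and $\mathbb E\,2^{|F_j|}\le2e^d$, the number of cliques divided by $n$ is bounded in probability. There are thus $e^{o(n)}$ ways to replace at most $2b$ families of a re-rooting by cliques. Since the families determine the CMAG, whp

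$$\tau(\mathcal G)\le M\le\tau(\mathcal G)\,e^{o(n)}.$$

Finally, the total size of a Poisson($\mu$) Galton–Watson tree equals $k$ with probability $e^{-\mu k}(\mu k)^{k-1}/k!$. The fraction of nodes that are sources with $|T(s)|=k$ converges in probability to $e^{-d}$ times this value. Root trees are disjoint, so those with more than $k_0\ge2$ nodes contribute at most $n\log(2k_0)/k_0$ to $\log\tau(\mathcal G)$. Letting $k_0\to\infty$ gives the stated limit. ∎
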